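# Uniform Succinctness of Bounded Bisimulation Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kripke model can be contracted to modal depth $k$ in two ways. The standard $k$-contraction serves all worlds at once. The rooted $k$-contraction of Bolander and Burigana serves one designated world, and can be exponentially smaller. In their example, however, the exponential saving is lost when the designated world is moved. In this paper, we determine how much can be saved at all worlds simultaneously. Consider the finite point-generated models, with a fixed number $r\ge2$ of modalities, whose rooted $k$-contractions all have at most $n$ worlds. If $k\ge 2n$, the standard $k$-contraction also has at most $n$ worlds. If $k=2n-\delta$ for a fixed $\delta\ge1$, we prove that its largest possible size is $(2^\delta-1)^{rn}$, up to a factor polynomial in $n$. Throughout the range $n\le k\le 2n-2$, the largest size is $2^{\Theta(n(2n-k))}$. Finally, we show that on point-generated S5 models the size is polynomial for each fixed $\delta$, but can be exponential when $\delta$ is proportional to $n$.

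## 1 Introduction

Bounded bisimulations describe what can be observed of a Kripke model by formulas of limited modal depth. They are used to keep models small, for instance in epistemic diagnosis and planning [3, 9]. The *standard $k$-contraction* identifies all $k$-bisimilar worlds. Bolander and Burigana [2] showed that one can do better by exploiting the designated world. Their *rooted $k$-contraction* is a smallest pointed model $k$-bisimilar to the given one, and it can have $\Theta(k)$ worlds where the standard contraction has $\Theta(2^k)$. A canonical version was later given in [3].

We ask how far this succinctness result can be strengthened. At a single designated world the gap has no bound at all, since most of a model can be hidden out of sight. We therefore require the rooted contraction to be small *whichever world is designated*. The standard contraction is a smallest model that preserves all worlds to depth $k$, so this is a local-to-global question. If a model looks like an $n$-world model from each of its worlds, how large can it be?

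We answer this question for finite models generated by one world, with a fixed number $r\ge2$ of modalities. If all rooted $k$-contractions have at most $k/2$ worlds, then so does the standard one. With $k/2+1$ worlds ($k\geq 6$ even), the standard contraction can already have $3^{k-4}$ worlds, using two modalities and no atoms. With $k$ worlds, its largest possible size is $2^{\Theta(k^2)}$. Our main result gives the exact rate of growth near the threshold: for $k=2n-\delta$ with $\delta\geq 1$ fixed, the largest size is $(2^\delta-1)^{rn}$ up to a polynomial factor. For fixed $\delta$, this exponential growth is impossible in strongly connected models, and hence in S5.

Related ideas are well known in automata theory. Rooted contractions are the modal counterpart of minimal cover automata [4], and their size is the counterpart of automaticity [8]. The factor two in our threshold goes back to Moore [7], and our bound for $k\ge2n$ is a routine adaptation of his argument. The same factor occurs in Karp's lower bound for non-regular languages [5], which fixes the initial state and varies the depth. We instead fix the depth and vary the initial state, in the spirit of results deriving global from local periodicity of words [6]. To our knowledge, the bounds below the threshold are new.

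## 2 Preliminaries

In this section, we fix notation and recall the facts we need [1]. We use a countably infinite set of atoms and modalities $1,\dots,r$. A *model* $M=(W,R,V)$ has a finite non-empty set of worlds, a relation $R_i$ for each modality, and a valuation. Its *size* is $|W|$. A *pointed model* also has a designated world. Unless a modality is specified, successors and paths may use any $R_i$, and $\Diamond\varphi$ abbreviates $\bigvee_i\Diamond_i\varphi$.

A world *generates* the worlds reachable from it, including itself. A model is *point-generated* if some world generates all worlds, and *strongly connected* if every world does. An *S5 model* is one in which every $R_i$ is an equivalence relation. Point-generated S5 models are strongly connected. The *depth* $d(x)$ of a world in a pointed model is its distance from the designated world.

**Definition 2.1.** Let $x,y$ be worlds, possibly of different models. They are *$0$-bisimilar* if they satisfy the same atoms. They are *$(h+1)$-bisimilar* if, in addition, for each $i$, every $i$-successor of either is $h$-bisimilar to an $i$-successor of the other. We write $x\sim_h y$, and call the classes of $\sim_h$ the *$h$-types*.

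Worlds of the same $h$-type agree on all formulas of modal depth at most $h$. If $x\sim_h y$, then every path of length at most $h$ from $x$ is matched by a path from $y$, the worlds reached after $j$ steps being $(h-j)$-bisimilar. Worlds of finite models are *bisimilar* iff they are $h$-bisimilar for all $h$. A model is *reduced* if no two distinct worlds in it are bisimilar. The next lemma is essentially due to Moore [7].

**Lemma 2.2.**

1. A reduced model of size $m$ has at least $\min(h+1,m)$ distinct $h$-types.
2. In a model of size at most $m$, any two $(m-1)$-bisimilar worlds are bisimilar.
3. If $x$ and $y$ generate at most $m$ and $m'$ worlds, respectively, and $x\sim_{m+m'-1}y$, then they are bisimilar.

*Proof.* The relation $\sim_{h+1}$ refines $\sim_h$. If the two coincide on a model, then $\sim_h$ is a bisimulation on it. Hence the number of $h$-types grows strictly with $h$ until $\sim_h$ is bisimilarity. This gives (1) and (2). For (3), apply (2) to the disjoint union of the two generated submodels. ∎

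The *standard $k$-contraction* of $M$ is its quotient by $\sim_k$. Its size $\sigma_k(M)$ is the number of $k$-types in $M$. Of rooted contractions we only need the following property.

**Proposition 2.3** ([2]). The rooted $k$-contraction of $(M,w)$ is $k$-bisimilar to $(M,w)$, and has the least size among all pointed models with this property.

## 3 Defining Uniform Succinctness

We begin with two examples showing how much the gap between the two contractions depends on the designated world.

**Example 3.1.** Take any pointed model, and put in front of it a path of $k+1$ new worlds with equal valuations. The rooted $k$-contraction at the first new world has size one. The standard $k$-contraction still contains every $k$-type of the original model.

**Example 3.2.** The succinctness example of [2] is a binary tree of height $k$. Its leaves are made pairwise non-$1$-bisimilar by edges back to the leftmost branch. At the root, the rooted $k$-contraction has $k+1$ worlds. Now let $k\ge3$ and designate the leftmost leaf. This leaf has an edge to the leftmost node on level two, so it reaches $2^{k-2}$ leaves within $k-1$ steps. Any $k$-bisimilar model must contain all their $1$-types. The rooted contraction at this leaf is therefore within a factor $8$ of the standard one.

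This leads us to measure the largest of all rooted contractions of a model.

**Definition 3.3.** Let $\rho_k(M)$ be the maximum, over all worlds $w$, of the size of the rooted $k$-contraction of $(M,w)$. For $n\ge1$, let
$$F_r(n,k)=\sup\{\sigma_k(M)\mid M\text{ is point-generated and }\rho_k(M)\le n\}.$$

Point-generation excludes disjoint unions of unrelated small models. We always have $F_r(n,k)\ge n$, as witnessed by a cycle of $n$ worlds with distinct valuations.

**Proposition 3.4.** If $k<n$, then $F_r(n,k)=\infty$.

*Proof.* Take an arbitrarily long path with pairwise distinct valuations. Each world is $k$-bisimilar to the first world of a path with at most $k+1$ worlds. ∎

## 4 Properties of Local Models

In this section and the next, we fix $k\ge n$ and a model $M$, generated by $w_d$, with $\rho_k(M)\le n$. We put
$$\ell=k-n,\qquad \delta=2n-k=n-\ell .$$
The rooted $k$-contraction of $(M,w)$ is called the *local model* $A_w$. By minimality, it is reduced and generated by its designated world. All its worlds thus have depth at most $n-1$, and by Lemma 2.2 no two of them are $(n-1)$-bisimilar. We call a local model *tall* if it has a world of depth at least $\ell$.

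The first property to establish is that local models change little along an edge of $M$.

**Lemma 4.1.** Let $v$ be a successor of $w$ in $M$.

1. Every world $x$ of $A_v$ is $(k-1-d(x))$-bisimilar to a world of $A_w$.
2. Every $\ell$-type of $A_v$ occurs in $A_w$.
3. If $A_v$ is not tall, each of its worlds is bisimilar to a world of $A_w$.

*Proof.* The designated world of $A_v$ is $(k-1)$-bisimilar to a successor of the designated world of $A_w$. Matching a shortest path to $x$ gives (1). Item (2) follows since $d(x)\le n-1$.

For (3), item (1) shows that every world $y$ of $A_v$ is $n$-bisimilar to some world $y'$ of $A_w$. Then $y'$ is the only world of $A_w$ that is $(n-1)$-bisimilar to $y$. Hence $\sim_n$ and $\sim_{n-1}$ coincide as relations between the two models, and this relation is a bisimulation. ∎

We write $B_0=A_{w_d}$, and let $T$ be its set of $\ell$-types. Then $|T|\le n$, and by Lemma 4.1(2) every world of every local model has its $\ell$-type in $T$.

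**Theorem 4.2.** If $k\ge2n$, then $F_r(n,k)=n$. If $n\le k<2n$, then $F_r(n,k)\le n\,4^n\,3^{rn\delta}$.

*Proof.* If $k\ge2n$, no local model is tall. By Lemma 4.1(3), every world of $M$ is then $k$-bisimilar to a world of $B_0$.

For $k<2n$, it suffices to count local models up to isomorphism. There are at most $\binom{2n}{n}\le4^n$ possible multisets of $\ell$-types. Fix one. This fixes the worlds and the valuation, and leaves at most $n$ choices of designated world. We show that each world has at most $3^\delta$ possible sets of $i$-successors.

If $\ell=0$, then $\delta=n$ and this is clear. Otherwise, let $m_1,\dots,m_q$ be the sizes of the $\sim_{\ell-1}$-classes. Lemma 2.2(1) gives $\sum_j(m_j-1)\le\delta$. The $\ell$-type of a world determines which classes contain $i$-successors of it. This leaves at most $\prod_j(2^{m_j}-1)\le\prod_j3^{m_j-1}\le3^\delta$ choices. ∎

## 5 Sharp Upper Bounds

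We now fix $\delta\ge1$ and improve the base $3^\delta$ of Theorem 4.2 to $2^\delta-1$. We assume that $n$ is large, and constants in $O(1)$ depend only on $\delta$ and $r$. In this section, *type* means $\ell$-type.

The idea is as follows. By Lemma 4.1, a local model can only change at very deep worlds. For many worlds to take turns at being deep, their changeable edges must not create shortcuts in the meantime. We show that these edges must then lead into a small successor-closed set. Such a set reduces the depth available to all other worlds, and this leaves only $\delta$ possible targets for the edges.

A tall local model has at least $\ell+1$ types, by Lemma 2.2(1). So fewer than $\delta$ types of $T$ are missing from it, and its size exceeds its number of types by less than $\delta$. There are thus $n^{O(1)}$ possibilities for its multiset of types. We fix one such multiset $\Sigma$, one tall local model with this multiset, and a path of $\ell+1$ distinct worlds in that model. Let $t_0,\dots,t_\ell$ be the types along the path.

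**Definition 5.1.** An index $a\in\{0,\dots,\ell\}$ is *plain* if $t_a$ occurs once in $\Sigma$ and no other type of $T$ refines the same $(\ell-1)$-type. A world of type $t_a$ is then called an *$a$-world*.

A *run* is a maximal interval of plain indices. Its *margin* consists of its first $5\delta$ indices, or all of them if it is shorter. Plain indices outside the margins are *ordinary*. A type of $T$, or a world of that type, is *special* if the type is not $t_a$ for an ordinary index $a$.

Fewer than $2\delta$ worlds on the path have a repeated type. Moreover, the types of $T$ refine at least $\ell$ distinct $(\ell-1)$-types, so at most $2\delta$ of them share their $(\ell-1)$-type with another. Hence at most $4\delta$ indices are not plain. It follows that there are $O(1)$ runs, $O(1)$ special types, and $O(1)$ special worlds in any tall local model.

In a local model, the $(\ell-1)$-type of a world determines whether it is an $a$-world, for plain $a$, and thus also whether it is special. This gives:

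> $(\dagger)$ The type of a world in a local model determines, for each $i$ and each plain $a$, whether it has an $a$-world as an $i$-successor. It also determines whether it has a special $i$-successor.

In particular, if $a\le b$ lie in the same run, every $a$-world starts a path with types $t_a,\dots,t_b$.

**Definition 5.2.** A special type $z$ *leads to* an ordinary index $b$ if a world of type $z$ in a local model has a path to a $b$-world on which only the first world is special. By $(\dagger)$, this then holds for every world of type $z$ in every local model. For each special type $z$ and each run, we *mark* the least index of the run that $z$ leads to, if there is one. A *block* is a maximal interval of unmarked ordinary indices.

There are $O(1)$ blocks, and they cover all but $O(1)$ indices.

**Definition 5.3.** A plain index $a$ is *remote* in a local model if the model is tall and all its $a$-worlds have depth at least $n-3\delta$.

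**Lemma 5.4.** Let $J$ be a block, let $A$ be a local model containing all types of $\Sigma$, and let $a\in J$ be remote in $A$. Then $A$ has a successor-closed set $S$ of fewer than $\delta$ worlds with the following property. For all but $O(1)$ indices $b>a$ in $J$, there is exactly one $b$-world in $A$, its depth is less than $n-3\delta$, and all its special successors lie in $S$.

*Proof.* Let $Q$ be a shortest path from the designated world to a deepest world. Since $A$ is tall, fewer than $\delta$ worlds lie outside $Q$. Let $S$ be the set of worlds from which no world of $Q$ is reachable. It is successor-closed and has fewer than $\delta$ elements.

Call a world *solitary* if no other world has the same depth. Solitary worlds lie on $Q$, and fewer than $2\delta$ worlds are not solitary. An edge increases depth by at most one. So if $g$ is solitary, every path from depth less than $d(g)$ to depth at least $d(g)$ contains $g$. Note also that, for any integer $h\le n$, at most $n-h$ worlds have depth at least $h$.

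Let $f$ be the first ordinary index of the run containing $J$, and put $D=n-3\delta-(a-f)$. For $b\le a$ in this run, every $b$-world reaches an $a$-world in $a-b$ steps. Its depth is therefore at least $D+(b-f)$.

At most $3\delta+(a-f)$ worlds have depth at least $D$. These include the $b$-worlds with $f\le b\le a$, and hence fewer than $3\delta$ others. As the margin has $5\delta$ indices, some world $g$ with a margin index is solitary and has $d(g)<D$. This world is special, and $d(g)\ge D-5\delta$. By the same count, fewer than $8\delta$ worlds of depth at least $d(g)$ are $b$-worlds with $b>a$.

We now show the following claim: *every path from a special world of depth less than $d(g)$ to a $b$-world with $b\in J$ contains $g$.*

Suppose that such a path avoids $g$. Then it stays at depths less than $d(g)$. Let $y$ be its last special world. The type of $y$ leads to $b$, so it leads to a marked index $a'\le b$ of the same run. Since $J$ is an interval without marked indices, we have $f\le a'<\min J\le a$. Thus $y$ has a path to an $a'$-world on which only $y$ is special. This path ends at depth at least $D$, so it contains $g$. But $g$ is special and $g\ne y$, a contradiction. This proves the claim.

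For all but $O(1)$ indices $b>a$ in $J$, there is exactly one $b$-world, and it is solitary and of depth less than $d(g)<n-3\delta$. If there are no such indices, we are done. Otherwise, let $g'$ be the deepest of these worlds, let $x$ be any other, and let $y$ be a special successor of $x$. Then $d(y)\le d(g')$ and $y\ne g'$, so $d(y)<d(g')<d(g)$.

A shortest path from $y$ to $g$ would visit $g'$ before $g$, contrary to the claim. So $y$ does not reach $g$. Every world of $Q$ either reaches $g$ or is deeper than $g$, and hence $y$ reaches no world of $Q$. Thus $y\in S$, as required. ∎

For the next two lemmas, let $B$ be any tall local model with multiset $\Sigma$. Let $B_0,\dots,B_m=B$ be the local models along a path of $M$ starting at $w_d$. By Lemma 4.1(2), each $B_j$ contains all types of $\Sigma$. For plain $b$, we write $x_b$ for the unique $b$-world of $B$. We first show that $x_b$ can be traced backwards for as long as the index $b-\delta$ is not remote.

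**Lemma 5.5.** Let $b-\delta$ and $b$ lie in the same run, and suppose that $b-\delta$ is remote in none of $B_{j+1},\dots,B_m$. Then each of $B_j,\dots,B_m$ has a world $(n+\delta)$-bisimilar to $x_b$.

*Proof.* We show, by downward induction on $q$ from $m$ to $j$, that $B_q$ has a path with types $t_{b-\delta},\dots,t_b$ whose last world is $(n+\delta)$-bisimilar to $x_b$. For $q=m$, this follows from $(\dagger)$.

Suppose that $B_{q+1}$ has such a path. If $B_{q+1}$ is not tall, Lemma 4.1(3) transfers the path to $B_q$. If it is tall, then it has a $(b-\delta)$-world $y$ with $d(y)\le n-3\delta-1$. Fewer than $\delta$ types are repeated in $B_{q+1}$, so some world on the path is the only one of its type. By $(\dagger)$, we can reach that world from $y$ through the same sequence of types. We may therefore assume that the path starts at $y$.

By Lemma 4.1(1), $y$ is $(n+2\delta)$-bisimilar to a world of $B_q$. Matching the path, which has length $\delta$, gives the required path in $B_q$. ∎

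**Lemma 5.6.** Let $J$ be a block, and let $J^-$ be $J$ without its first $\delta$ indices. Then $J^-$ splits into a possibly empty initial interval $J_0$ and $O(1)$ further intervals such that:

1. For $b\in J_0$, the world $x_b$ is $(n+\delta)$-bisimilar to a world of $B_0$.
2. For each further interval $J'$, there is a set $Y$ of at most $\delta$ special worlds of $B$ that contains the special successors of $x_b$ for all but $O(1)$ indices $b\in J'$.

If $M$ is strongly connected, we can take $Y=\varnothing$.

*Proof.* Let $J_0$ consist of those $b\in J^-$ for which no index $c\le b$ of $J$ is remote in any of $B_1,\dots,B_m$. Lemma 5.5 gives (1).

For $b\in J^-$, let $Y_b$ be the set of special successors of the worlds $x_c$ with $c\in J^-$ and $c\le b$. These sets increase with $b$ and have size $O(1)$. Hence $J^-\setminus J_0$ splits into $O(1)$ intervals on which $Y_b$ is constant. Let $J'$ be one of them, with least element $a$. Let $j$ be greatest such that some index $c\le a$ of $J$ is remote in $B_j$.

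Apply Lemma 5.4 to $B_j$ and this remote index, obtaining a set $S$. Call $b\in J'$ *good* if the conclusion of that lemma holds for it. All but $O(1)$ indices of $J'$ are good. Let $Y\subseteq Y_a$ be the set of special successors of the worlds $x_b$ with $b$ good. We need to show that $|Y|\le\delta$.

By the choice of $j$, Lemma 5.5 applies to every $c\le a$ in $J^-$. So every $y\in Y_a$ has an $(n+\delta-1)$-bisimilar counterpart in each of $B_j,\dots,B_m$. Distinct worlds have distinct counterparts. Write $y^*$ for the counterpart in $B_j$, and let $e<\delta$ be the number of worlds $y\in Y$ with $y^*\in S$.

We claim that *every world of $B$ is $(\ell+e)$-bisimilar to a world of $B_j$.* For $j\le q\le m$, let $S_q$ be the set of worlds of $B_q$ that are bisimilar to a world of $S$. This set is successor-closed. If $y^*\in S$, then $y^*$ generates fewer than $\delta$ worlds, so by Lemma 2.2(3) the counterpart of $y$ in $B_q$ lies in $S_q$. Hence $|S_q|\ge e$.

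A shortest path to a world outside $S_q$ avoids $S_q$, so such a world has depth at most $n-1-e$. For $q>j$, Lemma 4.1(1) makes it $(\ell+e)$-bisimilar to a world of $B_{q-1}$. The worlds inside $S_q$ are bisimilar to worlds of $B_j$ by definition. The claim follows by induction on $q$.

For good $b$, the claim shows that $x_b$ is $(\ell+e)$-bisimilar to the unique $b$-world of $B_j$. Each special successor of $x_b$ is thus $(\ell+e-1)$-bisimilar to a successor of that world. This successor is again special, and so lies in $S$.

Consequently, each of the $|Y|-e$ worlds $y^*\notin S$ with $y\in Y$ shares its $(\ell+e-1)$-type with a world of $S$. If $|Y|=e$, we are done. Otherwise, $B_j$ has fewer $(\ell+e-1)$-types than worlds, and at most $n-(|Y|-e)$ of them. By Lemma 2.2(1), it has at least $\ell+e$ of them. Hence $|Y|\le n-\ell=\delta$, proving (2).

Finally, let $M$ be strongly connected, and suppose that $Y\ne\varnothing$. Then some $b$-world of $B_j$ with $b$ good has a successor $s\in S$, and $d(s)\le n-3\delta$. Write $B_j=A_w$. Matching a shortest path to $s$ gives a world $v$ of $M$ with $v\sim_{n+2\delta}s$. Since $n+2\delta\le k$, Lemma 2.2(3) shows that the designated world of $A_v$ is bisimilar to $s$. So $A_v$ has fewer than $\delta$ types. As $w$ is reachable from $v$, the same holds for $A_w$ by Lemma 4.1(2). This contradicts the tallness of $B_j$. ∎

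**Theorem 5.7.** For fixed $r,\delta\ge1$, we have $F_r(n,2n-\delta)\le n^{O(1)}(2^\delta-1)^{rn}$. If $M$ is strongly connected and $\rho_{2n-\delta}(M)\le n$, then $\sigma_{2n-\delta}(M)\le n^{O(1)}$.

*Proof.* By Lemma 4.1(3), every world of $M$ is $k$-bisimilar to a world of $B_0$ or of a tall local model. It therefore suffices to count, up to isomorphism and ignoring designated worlds, the tall local models $B$ with a given multiset $\Sigma$.

The multiset fixes the worlds and the valuation. By $(\dagger)$, it also fixes all edges into non-special worlds. To describe the remaining edges, we first record:

- the intervals and the sets $Y$ of Lemma 5.6, for all blocks;
- for each special world of $B$, the world of $B_0$ that is $(n-1)$-bisimilar to it, if any;
- the *exceptional* worlds of $B$, with their special $i$-successors for each $i$.

Here the exceptional worlds are those not covered by the intervals, those excepted in Lemma 5.6(2), and those $x_b$ for which $B_0$ has several $b$-worlds. There are $O(1)$ of them. For the last kind, this holds because $B_0$ has at least $\ell+1$ types. Hence there are $n^{O(1)}$ possible records.

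Now let $x_b$ be non-exceptional. If $b$ lies in an interval $J_0$, then $x_b$ is $n$-bisimilar to the unique $b$-world $x'$ of $B_0$. A world of $B$ is then an $i$-successor of $x_b$ iff it is $(n-1)$-bisimilar to an $i$-successor of $x'$. So the record determines the edges of $x_b$.

Otherwise, the special $i$-successors of $x_b$ form a subset of a recorded set $Y$, and $(\dagger)$ determines whether this subset is empty. This leaves at most $2^\delta-1$ choices for each of at most $rn$ pairs $(b,i)$. If $M$ is strongly connected, it leaves one. ∎

## 6 Uniform Exponential Succinctness

In this section, we construct models matching the upper bounds on $F_r$. We start from many small models and connect them without changing any $k$-type. The tool is a variant of the edge redirection idea of [2].

**Lemma 6.1.** Let $U$ be a disjoint union of models of size at most $n$, and let $k\ge1$. Let $M$ be obtained by adding edges to $U$, where $(x,y')$ is added to $R_i$ only if, in $U$, the world $x$ has an $i$-successor $y\sim_{k-1}y'$. Then every world has the same $k$-type in $M$ as in $U$. In particular, $\rho_k(M)\le n$.

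*Proof.* We show by induction on $h\le k$ that $h$-types are unchanged. This is clear for $h=0$. If it holds for some $h<k$, then each new $i$-successor has the $h$-type of an old one, so it holds for $h+1$. ∎

Let $r\ge2$, let $2\le\delta\le n-2$, and put $k=2n-\delta$ and $m=n-2$. Our small models have the $n$ worlds $u_0,\dots,u_m,s$, and all atoms are false everywhere. The worlds $u_j$ form an $R_1$-cycle
$$u_0\to u_1\to\dots\to u_m\to u_0,$$
and $s$ has a loop for every modality. All other edges point into the $\delta$-element set
$$Y=\{s,u_0,\dots,u_{\delta-2}\}.$$

A *configuration* $X$ assigns a non-empty set $X_{j,i}\subseteq Y$ to every position $0\le j<m$ and every modality $i$. Position $j$ is *blank* if $X_{j,i}=\{s\}$ for all $i$. We require the positions $j<\delta-1$ to be blank, so there are $(2^\delta-1)^{r(n-\delta-1)}$ configurations. The model $C_X$ has the cycle, the loops, and an $i$-edge from $u_j$ to each element of $X_{j,i}$.

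Note that $u_m$ has no $2$-successor, whereas all other worlds have successors for every modality. Edges into $Y$ go backwards or to $s$, so the distance from $u_j$ to $u_m$ is always $m-j$.

The point of the construction is that a position can be rewritten unnoticed just after we have left it. To detect the change, a formula must travel once around the cycle, cross the changed edge, and then travel almost once more around the cycle to find $u_m$.

**Lemma 6.2.** Let $X$ and $X'$ differ only at position $j$, and let all later positions be blank. Then $(C_X,u_{j+1})\sim_{k-1}(C_{X'},u_{j+1})$.

*Proof.* By induction on $h$, every world at distance at least $h$ from reaching $u_m$ is $h$-bisimilar to $s$. Hence all elements of $Y$, in both models, are $(n-\delta)$-bisimilar to each other.

Let $e(v)$ be the distance from $v$ to $u_j$, possibly infinite. It is the same in both models. We show by induction on $h$ that $(C_X,v)\sim_h(C_{X'},v)$ whenever $h\le e(v)+n-\delta+1$. The case $h=0$ is clear. If $v\ne u_j$, then $v$ has the same successors $v'$ in both models, and $e(v')\ge e(v)-1$, so the induction hypothesis applies. If $v=u_j$, then $h-1\le n-\delta$. We match $u_{j+1}$ with itself, and match the elements of the non-empty sets $X_{j,i}$ and $X'_{j,i}$ arbitrarily.

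Since all positions after $j$ are blank, a shortest path from $u_{j+1}$ to $u_j$ follows the cycle. Thus $e(u_{j+1})=n-2$, and we can take $h=2n-\delta-1=k-1$. ∎

**Lemma 6.3.** For $r\ge2$ and $2\le\delta\le n-2$, we have $F_r(n,2n-\delta)\ge(2^\delta-1)^{r(n-\delta-1)}$.

*Proof.* Take the disjoint union of all $C_X$. For all $X,X',j$ as in Lemma 6.2, add a $1$-edge from $u_j$ in $C_X$ to $u_{j+1}$ in $C_{X'}$. By Lemma 6.1, the resulting model $M$ has $\rho_k(M)\le n$, and no $k$-type has changed.

Starting from $u_0$ in the all-blank configuration, we can walk along the cycle and write any values into the free positions, one after the other. Each $C_X$ is generated by its $u_m$, so $M$ is point-generated.

It remains to show that the $k$-type of $(C_X,u_{\delta-1})$ determines $X$. For $0\le h\le m$, let
$$\theta_h=\Diamond^h\Box_2\bot\wedge\bigwedge_{g<h}\neg\Diamond^g\Box_2\bot .$$
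Put $\nu_{u_j}=\theta_{m-j}$ and $\nu_s=\bigwedge_{h\le m}\neg\theta_h$. Each $\nu_y$ has modal depth at most $n-1$, and holds exactly at $y$ in every $C_X$. For $\delta-1\le j<m$ and $y\in Y$, we thus have
$$y\in X_{j,i}\quad\text{iff}\quad (C_X,u_{\delta-1})\models\Diamond_1^{\,j-\delta+1}(\nu_{u_j}\wedge\Diamond_i\nu_y).$$
This formula has modal depth at most $j-\delta+1+n\le k$. ∎

For $r=\delta=2$, we get $\rho_k(M)\le k/2+1$ and $\sigma_k(M)\ge3^{k-4}$. By Theorem 5.7, exponential growth with fixed $\delta$ is impossible in S5. It becomes possible when $\delta$ grows with $n$, as we show next. We do not claim that this bound for S5 is optimal.

**Proposition 6.4.** Let $r\ge2$, let $\delta$ be a multiple of $4$ with $0<\delta<n$, and let $k=2n-\delta$. There is a point-generated S5 model $M$, using one atom, with $\rho_k(M)\le n$ and $\sigma_k(M)\ge2^{\delta/4-1}$.

*Proof.* Put $t=\delta/4$ and $L=k/2$, so that $n=L+2t$ and $2t<L$. For each $X\subseteq\{L+1,\dots,L+t-1\}$, we define an S5 model $E_X$ with at most $n$ worlds. Start with $v_0,\dots,v_{L+t}$, where $p$ holds only at $v_0$. Make $\{v_{j-1},v_j\}$ a class of $R_1$ for odd $j$, and of $R_2$ for even $j$. For each $j\in X$, add a new world $v'_j$ to this class. All other classes are singletons.

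No $p$-world is reachable from $v_L$ in fewer than $L$ steps, so all copies of $v_L$ are $(L-1)$-bisimilar. The worlds $v_j$ with $j<L$ have the same successors in all $E_X$. By induction on $h$, all copies of $v_j$ are therefore $h$-bisimilar whenever $j\le L$ and $h\le2L-1-j$. In particular, all copies of $v_0$ are $(k-1)$-bisimilar.

Let $M$ be the disjoint union of the $E_X$, with the copies of $v_0$ joined into one class of $R_2$. This is a point-generated S5 model, and Lemma 6.1 applies to it.

Let $\eta_j$ be the formula of modal depth $j$ saying that the nearest $p$-world is at distance exactly $j$. For $L<j<L+t$, we have $j\in X$ iff $(E_X,v_L)\models\Diamond^t(\eta_j\wedge\neg\Diamond\eta_{j+1})$. This formula has modal depth at most $L+2t+1\le k$. Hence the $2^{t-1}$ copies of $v_L$ have distinct $k$-types. ∎

We can now collect the bounds for arbitrary point-generated models.

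**Theorem 6.5 (Uniform succinctness).** Fix $r\ge2$.

1. If $k\ge2n$, then $F_r(n,k)=n$.
2. For each fixed $\delta\ge1$, there is a constant $c>0$ such that, for all large $n$,
$$c^{-1}(2^\delta-1)^{rn}\le F_r(n,2n-\delta)\le n^c(2^\delta-1)^{rn}.$$
3. For all large $n$ and all $k$ with $n\le k\le2n-2$, we have $F_r(n,k)=2^{\Theta(n(2n-k))}$, with constants depending only on $r$.
4. If $k<n$, then $F_r(n,k)=\infty$, given our unbounded supply of atoms.

*Proof.* Items (1) and (4) are Theorem 4.2 and Proposition 3.4. Item (2) follows from Theorem 5.7 and Lemma 6.3, the lower bound being trivial for $\delta=1$.

The upper bound in (3) is Theorem 4.2. If $\delta=2n-k\le n/2$, the lower bound follows from Lemma 6.3. Otherwise, put $n'=\lfloor2k/3\rfloor\le n$. Then $k/3-2\le2n'-k\le n'/2$, so Lemma 6.3 gives $F_r(n,k)\ge F_r(n',k)\ge2^{\Omega(k^2)}$. Since $k^2\ge n\delta$, this is the required bound. ∎
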